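# Estimation and Selection of Components in Additive Quantile Regression When the Noise Scale May Vanish

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study additive quantile regression with a fixed number of covariates and components of known Hölder smoothness $r>1/2$. Additivity is assumed at two quantile levels. The distance between the two quantiles, called the scale, is unknown and may be arbitrarily small or vanish. Density bounds are imposed only on the covariates and on the standardized error. We attach to each component an explicit effective sample size $N$, which can exceed $n$ by a power of $n$. For every scale function in the model, the minimax sup-norm rate for the component is $N^{-r/(2r+1)}$ up to logarithmic factors, and one polynomial-time procedure attains it without knowing the scale. For a covariate that does not enter the scale and is independent of the other covariates and the error, an $L_2$ norm of $N^{-2r/(4r+1)}$, again up to logarithmic factors, suffices for consistent selection. This is also necessary when at least four covariates do not enter the scale. Knowing the other components cannot improve the first rate by a power of $n$, but it can so improve the second. In the simulation model of Noh and Lee (2012), with independent covariates and $r=2$, the two rates for the location components are $n^{-1}$ and $n^{-10/9}$, in place of the classical $n^{-2/5}$ and $n^{-4/9}$.

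Key words: additive quantile regression, component selection, heteroscedasticity, minimax rate, oracle property.

## 1 Introduction

Consider $n$ independent copies of a response $Y$ and a covariate vector $\mathbf X=(X^1,\dots,X^p)\in[0,1]^p$, with $p$ fixed. For two levels $0<\tau_1<\tau_2<1$, assume that the conditional quantiles are additive:

$$Q_l(\mathbf x)=\mu_l+\sum_{k=1}^p m_{k,l}(x^k),\qquad \int_0^1 m_{k,l}=0,\qquad l=1,2. \tag{1.1}$$

We call $\sigma=Q_2-Q_1\ge0$ the scale and write $\sigma_k=m_{k,2}-m_{k,1}$. The aim is to estimate the components and to decide, at each level, which of them are zero.

Noh and Lee (2012) proposed a doubly penalized estimator for this problem at a single level. They proved that it selects consistently and attains the rate $n^{-r/(2r+1)}$ of Stone (1982). Horowitz and Lee (2005) and Lee et al. (2010) obtain univariate rates without selection, and Kato (2011) and Lv et al. (2018) treat high dimensions. For selection in the additive white noise model, Butucea and Stepanova (2017) show that the relevant signal strength is the smaller testing rate, which is $n^{-2r/(4r+1)}$ for one component (Ingster and Suslina, 2003).

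Heteroscedasticity is the main motivation of Noh and Lee, because it lets the relevant set change with the level. Yet it plays no role in these rates. Their theory assumes a bounded conditional density, whereas their simulated example has a scale proportional to $(2x^4-1)^2$, so the density is unbounded. Observations near $x^4=1/2$ are almost free of noise. In an unrestricted regression they would help only near that slice. In an additive model they carry information about every other component over its whole range. This raises the question of what the limits of estimation and selection are for a given scale function.

Let $\bar\sigma_k(\mathbf x)$ be the supremum of $\sigma$ over the $k$th coordinate, with the others held fixed. Define $N_k$ and $\delta_k$ by

$$N_k=n\,E\{\bar\sigma_k(\mathbf X)+\delta_k\}^{-2},\qquad \delta_k=N_k^{-r/(2r+1)}. \tag{1.2}$$

There is exactly one solution, since $n\delta^{1/r}E\{\delta/(\bar\sigma_k+\delta)\}^2$ increases continuously from $0$ to $\infty$. Under the assumptions of Section 4, and up to logarithmic factors, we prove the following.

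1. The minimax sup-norm rate for the $k$th component is $\delta_k$. One procedure attains it for all scale functions, and knowing the scale and the other components would not help.
2. For a covariate that only shifts the response and is independent of everything else, the $L_2$ threshold for selection is $N_k^{-2r/(4r+1)}$. The lower bound assumes that four covariates do not enter the scale.
3. For scales that vanish at a suitable polynomial order, knowing the other components lowers this threshold by a power of $n$. The oracle property thus holds for estimation and fails for selection.

The closest earlier results are those of Efromovich (2013) and Baby et al. (2023). Efromovich studies mean regression with a scale depending on an auxiliary covariate, in a regime where the scale changes the constant but not the rate. Baby et al. obtain faster rates in linear regression with Gaussian covariates and a linear scale. Compton and Schramm (2026) treat linear regression with unknown noise levels that differ between observations. Weighting regression quantiles by an estimated scale goes back at least to Koenker and Zhao (1994). We know of no earlier characterization like (1.2) for additive components.

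The main idea is to weight observations by an estimated scale plus a floor, and to halve the floor for as long as the data justify it. The difficulty is that a few wrong weights can be very large. We handle this with a ridge-penalized recursion that gains confidence from an observation only if it falls near the current prediction. For the lower bound on selection, a subcritical random graph shows that two unknown components act as a noise floor even on noiseless observations.

Section 2 defines the estimators, and Section 3 gives the basis, the computation and the tuning. Section 4 states the results and Section 5 works out examples. Proofs are in the Appendix. We write $\lambda=\log n$ and $\operatorname{osc}f=\sup f-\inf f$, and $d$ is the largest integer smaller than $r$.

## 2 Description of the Estimators

The procedure is run separately for each $k$. Fix $k$ and write $\mathbf x=(x,z)$ and $\mathbf X=(X^k,Z)$, where $z$ and $Z$ collect the other coordinates. Split the sample into blocks of size $\nu=\lfloor n/\lambda^2\rfloor$.

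The procedure works in rounds, each using two new blocks. A round has two inputs, a floor $u>0$ and a working effective sample size $\hat N$. They determine

$$q=\lceil \hat N^{1/(2r+1)}\rceil,\qquad \delta=q^{-r},\qquad \eta=\lambda^4\delta .$$

### 2.1 The initial estimator

Let $\Pi(\mathbf x)\in\ell^2$ be the vector of basis functions of Section 3.1. Start from $\beta_1=\beta_2=0$ and the ridge matrix $A=qI$. For each observation $(\mathbf x,y)$ of the first block in turn, with $\Pi=\Pi(\mathbf x)$, compute

$$g_l=\Pi^\top\beta_l,\quad v=(\Pi^\top A^{-1}\Pi)^{1/2},\quad s=|g_2-g_1|+u+\lambda v,\quad H=I(|y-g_1|\le s).$$

Then update, in this order,

$$A\leftarrow A+\frac{H}{\lambda s^2}\Pi\Pi^\top,\qquad 
\beta_l\leftarrow\beta_l+\frac{\tau_l-I(y\le g_l)}{s}A^{-1}\Pi,\quad l=1,2. \tag{2.1}$$

Choose one of the $\nu$ steps uniformly at random. The initial estimator is $\tilde Q_l=\Pi^\top\beta_l$, with $\beta_l$ taken just before that step.

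The recursion is a variant of the online Newton step of Hazan et al. (2007), whose potential argument we adapt. Reducing a weight according to the leverage $v$ is a device from linear bandits (He et al., 2022).

### 2.2 The final estimator

As in Horowitz and Lee (2005), we refit the $k$th component locally. Draw $\xi$ uniformly from $[0,1]$ and put

$$h_l(z)=\tilde Q_l(\xi,z),\qquad \hat S(z)=|h_2(z)-h_1(z)|+u .$$

Divide $[0,1]$ into $q$ equal cells, and each cell into $4d^2+1$ equal bins. A candidate on a cell is a pair $(P_1,P_2)$ of polynomials of degree at most $d$ whose coefficients, after rescaling the cell to $[0,1]$, lie in $\delta\mathbb Z\cap[-\lambda,\lambda]$. For a candidate, set

$$w(x,z)=\min\{|h_2(z)+P_2(x)-h_1(z)-P_1(x)|+\eta,\ \hat S(z)\}.$$

For each bin $J$ of the cell, compute from the second block

$$T^\pm_{J,l}=\sum_{i:X_i^k\in J}\frac{w(X_i^k,Z_i)}{\hat S(Z_i)^2}\Big[I\{Y_i\le h_l(Z_i)+P_l(X_i^k)\pm\eta\}-\tau_l\Big]. \tag{2.2}$$

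Accept the candidate if $T^-_{J,l}<0<T^+_{J,l}$ for all bins of the cell and both $l$. This inverts local sign tests, in the spirit of Dümbgen and Johns (2004). Take the first accepted candidate on each cell, join the pieces into functions $P_l$ on $[0,1]$, and set

$$\hat m_{k,l}=P_l-\int_0^1P_l .$$

### 2.3 Component selection

Let $\hat m_{k,l}$ and $\hat\eta_k$ be the estimate and the value of $\eta$ in the last round. The selected set at level $\tau_l$ is

$$\hat{\mathcal S}_l=\{k:\|\hat m_{k,l}\|_\infty>13\hat\eta_k\}.$$

For independent covariates we add a test that detects components too small to be estimated. It uses $h_1$, $\hat S$ and $\hat N$ from the last round. On a new block compute

$$R_i=\hat S(Z_i)^{-1}\arctan\big[\{Y_i-h_1(Z_i)\}/\hat S(Z_i)\big],$$

and compute $R_i'$ in the same way on another new block. Divide $[0,1]$ into $q'=\lceil\lambda\rceil\lceil\hat N^{2/(4r+1)}\rceil$ equal bins. With $X_i^k$ taken from the first of these two blocks, let

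$$T=\sum_{i\ne j}(R_i-R_i')(R_j-R_j')\,I(X_i^k\text{ and }X_j^k\text{ lie in the same bin}). \tag{2.3}$$

The set $\hat{\mathcal S}_l^+$ consists of $\hat{\mathcal S}_l$ and all $k$ for which both $\operatorname{osc}(\hat m_{k,2}-\hat m_{k,1})\le26\hat\eta_k$ and $T>\lambda\hat N/\sqrt{q'}$.

## 3 Numerical Implementation

### 3.1 Construction of basis functions

On $[0,1]$ let $b_i(t)=t^i$ for $0\le i\le d$, and let $b_{d+1}=(d+1-\sum_{i\le d}b_i^2)^{1/2}$. The coordinates of $\Pi(\mathbf x)$ are

$$\theta_j\,I(x^{k'}\in J)\,b_i\{2^j(x^{k'}-\inf J)\},\qquad \theta_j=(j+1)2^{-j(r-1/2)} .$$

Here $1\le k'\le p$, $0\le i\le d+1$, $j\ge0$, and $J$ runs through the dyadic partition of $[0,1]$ into intervals of length $2^{-j}$. The function $b_{d+1}$ only serves to make $\|\Pi\|^2=p(d+1)\sum_j\theta_j^2$ constant. The sum is finite because $r>1/2$.

### 3.2 Computational algorithms

The recursion (2.1) needs only inner products $\Pi(\mathbf x)^\top\Pi(\mathbf x')$. Equal coordinates contribute a known constant. With probability tending to one, all unequal coordinates that occur differ by at least $n^{-3}$, and so contribute $O(\log n)$ terms. With the Sherman–Morrison formula, the recursion then costs $O(n^3)$ arithmetic operations.

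We shall see that $q\le n$, so the number of candidates in (2.2) is polynomial in $n$. The total cost is therefore polynomial, with an exponent depending on $r$. We have not optimized this exponent or the logarithmic factors, and we make no claim about small samples.

### 3.3 Tuning parameters

The first round has $u=\lambda$ and $\hat N=\nu/\lambda^2$. If a round ends with

$$\operatorname{osc}(\hat m_{k,2}-\hat m_{k,1})+26\eta\le u/2, \tag{3.1}$$

we run another with inputs $u/2$ and $\hat N'=\sum_i\hat S(Z_i)^{-2}$, the sum being over the second block. Otherwise we stop. A decreasing floor with fresh samples is also used by Baby et al. (2023).

If a round starts with $\eta>u$, or some cell has no accepted candidate, the procedure returns zero. This does not happen on the event used in our proofs. Apart from the two levels, the procedure needs only $r$.

## 4 Asymptotic Properties

Let $\mathcal H(r,L)$ be the class of functions on $[0,1]$ whose derivatives of orders $0,\dots,d$ are bounded by $L$ and which satisfy $|f^{(d)}(x)-f^{(d)}(x')|\le L|x-x'|^{r-d}$. We assume (1.1) and the following.

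(A1) The density of $\mathbf X$ lies between $1/B$ and $B$ on $[0,1]^p$.

(A2) $Y=Q_1(\mathbf X)+\sigma(\mathbf X)\varepsilon$. Given $\mathbf X=\mathbf x$, the error $\varepsilon$ has $\tau_1$-quantile $0$, $\tau_2$-quantile $1$, and a density satisfying $f(t|\mathbf x)\le B/(1+|t|)$ on $\mathbb R$ and $f(t|\mathbf x)\ge1/B$ on $[-1/B,1+1/B]$.

(A3) For a known $r>1/2$, all $m_{k,1}$ and $\sigma_k$ belong to $\mathcal H(r,L)$, and $|\mu_1|,|\mu_2-\mu_1|\le L$.

Assumption (A2) is a scale-free version of the usual density condition. It requires no moments, and the law of $\varepsilon$ need not be continuous in $\mathbf x$. The scale may depend on $n$.

Constants $c,C>0$ depend only on $(p,r,L,B,\tau_1,\tau_2)$ and may change between occurrences. All statements hold for $n$ larger than such a constant. In particular, they are uniform in $\sigma$.

**Theorem 4.1** *Under (A1)–(A3), with probability at least $1-C/\log n$,*

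$$\|\hat m_{k,l}-m_{k,l}\|_\infty\le13\hat\eta_k\le(\log n)^C N_k^{-r/(2r+1)}\qquad\text{for all }k\text{ and }l .$$

*On the same event, $\hat{\mathcal S}_l$ contains no $k$ with $m_{k,l}=0$, and contains every $k$ with $\|m_{k,l}\|_\infty>26\hat\eta_k$.*

The theorem covers dependent covariates, and also covariates that affect the scale while being irrelevant at one level. Since $\hat\eta_k$ is computed from the data, the first inequality is a confidence band whose width adapts to the scale.

For lower bounds we use the *Gaussian submodel*, in which $\mathbf X$ is uniform and $\varepsilon$ is normal and independent of $\mathbf X$. It satisfies (A1) and (A2) when $B$ is large enough.

**Theorem 4.2** *Fix any scale function allowed by (A3) and any $k$. In the Gaussian submodel, suppose that $\sigma$, $\mu_1$ and all components other than the $k$th are known. Then every estimator $\check m$ satisfies*

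$$\sup_{m_{k,1}\in\mathcal H(r,L)}P\big(\|\check m-m_{k,1}\|_\infty\ge cN_k^{-r/(2r+1)}\big)\ge c .$$

Together, the two theorems determine the rate separately for each scale function, up to logarithmic factors. One always has $cn\le N_k\le n^{2r+1}$.

We now measure signal strength in $L_2$, the norm on which Noh and Lee base selection. Call $X^k$ a *shift covariate* if $\sigma_k=0$ and $X^k$ is independent of $(Z,\varepsilon)$. Its component $m_k$ is then the same at both levels.

**Theorem 4.3** *Under (A1)–(A3), the following hold with probability at least $1-C/\log n$.*

*(i) No shift covariate with $m_k=0$ belongs to $\hat{\mathcal S}_l^+$.*

*(ii) Every shift covariate with $\|m_k\|_{L_2}\ge(\log n)^CN_k^{-2r/(4r+1)}$ belongs to $\hat{\mathcal S}_l^+$.*

*(iii) The sets $\hat{\mathcal S}_l^+$ and $\hat{\mathcal S}_l$ agree on every $k$ with $\operatorname{osc}\sigma_k\ge(\log n)^C\delta_k$.*

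If $X^1,\dots,X^p,\varepsilon$ are independent and $\sigma$ is fixed, then for large $n$ each covariate is a shift covariate or falls under (iii). In that case $\hat{\mathcal S}_l^+$ is exactly the relevant set with probability tending to one, provided the nonzero components meet the signal conditions of Theorem 4.1 or Theorem 4.3.

**Theorem 4.4** *Fix any scale function allowed by (A3) that does not depend on $x^1,\dots,x^4$, and suppose it is known. In the Gaussian submodel, with $Q_1$ otherwise unrestricted within (A3), consider testing*

$$m_1=0\qquad\text{against}\qquad\|m_1\|_{L_2}\ge\tfrac12(\log n)^{-2}N_1^{-2r/(4r+1)} .$$

*For every test, the sum of the two worst-case error probabilities is at least $1-o(1)$.*

Thus the same effective sample size governs estimation and selection, but for different reasons. In Theorem 4.2 the floor $\delta_k$ in (1.2) is the height of the perturbation to be detected. In Theorem 4.4 the perturbation is much smaller, and the floor comes from uncertainty about the other components.

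## 5 Examples

### 5.1 Scales that vanish at a polynomial order

Suppose that, for some $0<\alpha<2$,

$$P\{\sigma(\mathbf X)\le t\}\asymp t^\alpha,\qquad0<t\le1. \tag{5.1}$$

In this section constants may also depend on (5.1). For instance, $\sigma=\sum_{k\in\mathcal K}|x^k-z_k|^{a_k}$ with $z_k\in[0,1]$ has exponent $\alpha=\sum_{k\in\mathcal K}1/a_k$.

For a fixed scale, a covariate that enters it has $N_k\asymp n$. For the other covariates, $E(\sigma+\delta)^{-2}\asymp\delta^{\alpha-2}$ gives

$$N_k\asymp n^{(2r+1)/(1+\alpha r)},\qquad\delta_k\asymp n^{-r/(1+\alpha r)} .$$

Exact vanishing is not needed for a gain. Adding a constant $\epsilon\le1$ to the scale gives $N_k\asymp\min\{n\epsilon^{\alpha-2},n^{(2r+1)/(1+\alpha r)}\}$ for these covariates.

**Proposition 5.1** *In the Gaussian submodel, assume (A3), (5.1) and $\sigma_k=0$. If $\sigma$, $\mu_1$ and all other components are known, then $m_k=0$ can be tested consistently against $\|m_k\|_{L_2}\ge(\log n)^CN_k^{-1/2}$.*

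Since $1/2>2r/(4r+1)$, comparison with Theorem 4.4 shows that unknown components make selection polynomially harder.

### 5.2 The simulated model of Noh and Lee

Their model has $p=8$, three nonzero location components, normal errors and a scale proportional to $(2x^4-1)^2$. Take its version with independent covariates, and $r=2$. Then $\alpha=1/2$, and $N_k\asymp n^{5/2}$ for the seven covariates $k\ne4$. For these covariates, up to logarithmic factors, we obtain the following rates.

| Problem | Constant scale | Their scale |
|---|---|---|
| Estimation | $n^{-2/5}$ | $n^{-1}$ |
| Selection in $L_2$ | $n^{-4/9}$ | $n^{-10/9}$ |
| Selection in $L_2$, everything else known | $n^{-4/9}$ | at most $n^{-5/4}$ |

Median regression is known to have nonstandard rates when the error density is unbounded (Knight, 1998). Even so, the unweighted spline fit does not reach the rate $n^{-1}$.

**Proposition 5.2** *In this model, let $\check m_1,\check m_2,\check m_3$ be the centered components of an unpenalized median regression on $X^1,X^2,X^3$. Suppose it uses splines of fixed order on a nonrandom number $q\le n$ of equal intervals. Then there are true components in $\mathcal H(2,L)$ for which $\max_{k\le3}\|\check m_k-m_k\|_\infty\ge cn^{-2/3}$ with probability at least $c$.*

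## 6 Conclusion

Heteroscedasticity can change the exponents of both estimation and selection in additive quantile regression. Under (A1)–(A3), the effective sample size (1.2) gives the sup-norm rate of every component, up to logarithmic factors. It also gives the $L_2$ selection threshold of shift covariates when four covariates do not enter the scale. We have not determined the exact logarithmic factors, or the $L_2$ threshold for dependent covariates or scale covariates. Unknown smoothness and growing $p$ also remain open.

## Appendix

By (A2), for $t\ne0$ and all $\mathbf x$, including those with $\sigma(\mathbf x)=0$,

$$\frac{c|t|}{\sigma+|t|}\le\operatorname{sgn}(t)\{P(Y\le Q_l+t\mid\mathbf x)-\tau_l\}\le\frac{C|t|}{\sigma+|t|}. \tag{6.1}$$

Where $\sigma>0$, the conditional density of $Y$ at $y$ is at most $B/(\sigma+|y-Q_1|)$.

We use Markov's inequality for polynomials: on an interval of length $h$, a polynomial of degree at most $d$ satisfies $|P'|\le2d^2h^{-1}\sup|P|$. Hence, if the interval is cut into $4d^2+1$ equal bins, then $|P|\ge\frac12\sup|P|$ throughout one of them.

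Put $N(u)=\nu E\{\sigma(\mathbf X)+u\}^{-2}$. Call the inputs $(u,\hat N)$ of a round *valid* if

$$\max(\operatorname{osc}\sigma_k,\eta)\le u\le\lambda,\qquad N(u)/32\le\hat N\le8N(u).$$

Valid inputs have $\hat N\ge c\nu/\lambda^2$, $N(u)\le\nu/u^2$ and $\delta\le\lambda^{-4}u$. It follows that

$$q\asymp\delta^2N(u),\qquad q\le n,\qquad u\ge n^{-r}. \tag{6.2}$$

The next two lemmas concern one round, conditionally on all earlier rounds.

**Lemma 6.1** *For valid inputs, let $\Delta=\max_l|\tilde Q_l-Q_l|$ and $e=\Delta/(\sigma+u+\Delta)$. Then $E\int e^2\,dP_{\mathbf X}\le C\lambda^4q/\nu$.*

**Proof.** *Representation.* The piecewise Taylor polynomial of a component on the dyadic partition of level $j$ has error at most $C2^{-jr}$. The difference between the approximations at levels $j$ and $j-1$ therefore has rescaled coefficients bounded by $C2^{-jr}$. Summing these differences gives $Q_l=\Pi^\top\beta_l^*$ with

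$$\|\beta_l^*\|^2\le C\sum_j2^j2^{-2jr}\theta_j^{-2}\le C .$$

Let $\Phi=\sum_l(\beta_l-\beta_l^*)^\top A(\beta_l-\beta_l^*)$. Initially $\Phi\le Cq$.

*One step.* Within this proof, $\Delta$ and $e$ refer to the current iterate at the current covariate value, and $E'$ denotes expectation over the current response. Put $\Delta_l=g_l-Q_l$ and

$$G=\frac{\Delta^2}{s(\sigma+\Delta)},$$

with $G=0$ if $\Delta=0$. Expanding (2.1), and using that $A^{-1}$ decreases, shows that $\Phi$ increases by at most

$$\sum_l\Big[\frac{2\Delta_l\{\tau_l-I(y\le g_l)\}}{s}+\frac{H\Delta_l^2}{\lambda s^2}+\frac{v^2}{s^2}\Big]. \tag{6.3}$$

By (6.1), the first terms together have $E'$-mean at most $-cG$.

We claim that $(\sigma+\Delta)E'H\le Cs$. Note that $\Delta\le|\Delta_1|+s+\sigma$. If $\sigma+|\Delta_1|\le2s$, then $\sigma+\Delta\le5s$ and the claim is trivial. Otherwise $\sigma+\Delta\le3(\sigma+|\Delta_1|)$, and on the window $|y-g_1|\le s$ we have $\sigma+|y-Q_1|\ge(\sigma+|\Delta_1|)/2$. The density bound proves the claim if $\sigma>0$, and $H=0$ if $\sigma=0$.

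The second terms in (6.3) therefore have mean at most $CG/\lambda$. Hence the mean increase of $\Phi$ is at most $-cG+2v^2/s^2$.

Next, $\sigma\le s+2\Delta$, and we distinguish two cases.

- If $\Delta\le s$, then $\sigma\le3s$ and the window contains $[Q_1,Q_1+s]$ or $[Q_1-s,Q_1]$. So $E'H\ge c$ and $s\ge(\sigma+u)/4$.
- If $\Delta>s$, then $\sigma\le3\Delta$, so $G\ge1/4$.

Since $v/s\le1/\lambda$ and $s\ge u$, in both cases

$$\frac{v^2}{s^2}\le\frac{4G}{\lambda^2}+C\,E'\frac{Hv^2}{s^2},\qquad\frac1{s^2}\le\frac{16}{(\sigma+u)^2}+\frac{4G}{u^2}. \tag{6.4}$$

Finally, if $\lambda v\le s/2$, then $s\le4(\sigma+u+\Delta)$ and so $e^2\le4G$. Thus in all cases

$$e^2\le4G+4\lambda^2v^2/s^2. \tag{6.5}$$

*Summation.* Let $\Gamma=E\sum G$, the sum being over all steps. It is finite because the iterates are bounded for each $n$. Let $\mathcal L=\log\det(A/q)$ for the final $A$. Each step increases the log-determinant by $\log\{1+Hv^2/(\lambda s^2)\}$, so $\sum Hv^2/s^2\le2\lambda\mathcal L$. Summing the mean increases, and using $\Phi\ge0$, (6.4) and (6.5), gives

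$$\Gamma\le C(q+\lambda E\mathcal L),\qquad E\sum e^2\le C(\Gamma+\lambda^3E\mathcal L). \tag{6.6}$$

By Hadamard's inequality, $\mathcal L$ is at most the sum of the logarithms of the diagonal entries of $A/q$. There are at most $Cq$ coordinates with $2^j\le q$, and each contributes at most $C\lambda$ by (6.2). By $\log(1+t)\le t$, the remaining coordinates contribute at most

$$\frac C{\lambda q}\sum_{2^j>q}\theta_j^2\ \sum s^{-2}\le C\lambda\delta^2\sum s^{-2}.$$

By (6.2) and (6.4),

$$E\mathcal L\le C\lambda(q+\delta^2u^{-2}\Gamma)\le C\lambda(q+\lambda^{-8}\Gamma).$$

Inserting this in (6.6) gives $\Gamma\le C\lambda^2q$, then $E\mathcal L\le C\lambda q$, and then $E\sum e^2\le C\lambda^4q$. Each covariate vector is independent of the iterate before it, so division by $\nu$ proves the lemma. □

From now on $\Delta$ and $e$ are evaluated at $(\xi,z)$, and $\|\cdot\|$ is the $L_2$ norm under the law of $Z$. Put $t_l(x)=m_{k,l}(x)-m_{k,l}(\xi)$, so that $Q_l(x,z)=Q_l(\xi,z)+t_l(x)$.

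**Lemma 6.2** *For valid inputs, the following hold with probability at least $1-C\lambda^{-2}$.*

*(a) $\|e\|\le C\lambda^{-1}\eta\|1/\hat S\|$ and $\nu\|1/\hat S\|^2\asymp\hat N$.*

*(b) $N(u)/8\le\hat N'\le8N(u)$.*

*(c) Every cell has an accepted candidate, and every accepted candidate satisfies $\max_l|P_l-t_l|\le6.5\eta$ on its cell.*

**Proof.** Let $S(z)=\sigma(\xi,z)+u$. Because $\operatorname{osc}\sigma_k\le u$, we have $\sigma(x,z)\le S(z)$, and $S(z)$ is within a factor $2$ of $\sigma(x,z)+u$. Hence $\nu\|1/S\|^2/N(u)\in[1/4,4]$.

By (A1), the density of $(\xi,Z)$ is at most $B^2$ times that of $\mathbf X$. Lemma 6.1 and (6.2) then give, with probability at least $1-C\lambda^{-2}$,

$$\|e\|^2\le\lambda^6q/\nu\le C\lambda^{-2}\eta^2\|1/S\|^2 .$$

We condition on this event. From $|\hat S-S|\le2\Delta$ and $S,\hat S\ge u$ we get

$$|1/\hat S-1/S|\le Ce/u,\qquad\min(\Delta,\hat S)/\hat S\le Ce. \tag{6.7}$$

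Since $\eta\le u$, it follows that $\|1/\hat S\|=\{1+O(1/\lambda)\}\|1/S\|$. This proves (a).

The terms of $\hat N'$ are at most $u^{-2}$. Its variance divided by its squared mean is therefore at most $C/(u^2\hat N)\le C\lambda^{-8}$, and Chebyshev's inequality gives (b).

For (c), fix a candidate, a point $(x,z)$ and numbers $D,y$ such that

$$D\ge\eta,\qquad\max_l|P_l(x)-t_l(x)|\le D,\qquad D/8\le|y|\le2D. \tag{6.8}$$

We claim that

$$\operatorname{sgn}(y)\,w\,\big\{P(Y\le h_l+t_l+y\mid x,z)-\tau_l\big\}\ge c\eta-C\min(\Delta,\hat S). \tag{6.9}$$

Write $\sigma=\sigma(x,z)$. The quantity $|h_2+P_2-h_1-P_1|$ differs from $\sigma$ by at most $2\Delta+2D$. Also $h_l+t_l+y=Q_l+y'$ with $|y'-y|\le\Delta$.

If $\Delta\le|y|/2$, then $y'$ has the sign of $y$ and $|y'|\ge D/16$. Moreover $w\ge\eta$, and $\sigma\le w+4D$ whichever term attains the minimum in $w$. By (6.1), the left side of (6.9) is at least $cwD/(w+5D)\ge c\eta$.

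If $\Delta>|y|/2$, then $\eta\le D\le16\Delta$, $|y'|\le3\Delta$ and $w\le\min(\sigma+50\Delta,\hat S)$. By (6.1), the left side is at most $C\min(\Delta,\hat S)$ in absolute value. Since $\eta\le16\min(\Delta,\hat S)$, (6.9) follows again.

Now suppose that $y(x)=P_l(x)-t_l(x)\pm\eta$ satisfies (6.8), with constant sign, throughout a bin $J$. By (A1), (6.7), (6.9), the Cauchy–Schwarz inequality and (a),

$$\operatorname{sgn}(y)\,ET^\pm_{J,l}\ge\frac\nu q\big(c\eta\|1/\hat S\|^2-C\|e\|\,\|1/\hat S\|\big)\ge c\eta\delta^{-2}.$$

The terms of $T^\pm_{J,l}$ are bounded by $1/\hat S\le1/\eta$, and their variances sum to at most $C\delta^{-2}$. By Bernstein's inequality, $T_{J,l}^\pm$ has the sign of $y$, except with probability $\exp(-c\eta^2/\delta^2)=\exp(-c\lambda^8)$. There are at most $n^C$ statistics, so we may assume that this holds for all of them.

Rounding Taylor coefficients gives a candidate $(P_1^*,P_2^*)$ with $|P_l^*-t_l|\le C\delta\le\eta/2$ on the cell. It satisfies (6.8) with $D=\eta$ for both signs, so it is accepted.

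Consider a candidate with $M=\max_l\sup|P_l-P_l^*|\ge6\eta$. For some $l$ and some bin $J$, either $P_l-P_l^*\ge M/2$ on $J$ or $P_l-P_l^*\le-M/2$ on $J$. In the first case $y=P_l-t_l-\eta$ lies in $[M/4,M]$, so (6.8) holds with $D=2M$. Then $T^-_{J,l}>0$ and the candidate is rejected. The second case is symmetric. This proves (c). □

### Proof of Theorem 4.1

The first inputs are valid because $\sup\sigma\le C\le\lambda$. Consider a round with valid inputs on the event of Lemma 6.2. By (c),

$$\|\hat m_{k,l}-m_{k,l}\|_\infty\le13\eta,\qquad|\operatorname{osc}(\hat m_{k,2}-\hat m_{k,1})-\operatorname{osc}\sigma_k|\le26\eta. \tag{6.10}$$

Suppose that (3.1) holds. Then $\operatorname{osc}\sigma_k\le u/2$. Since $N(u)\le N(u/2)\le4N(u)$, part (b) gives $N(u/2)/32\le\hat N'\le8N(u/2)$. It also gives $\hat N'\ge\hat N/64$, so the next value of $\eta$ is at most $9\eta\le u/2$. The next inputs are therefore valid.

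By (6.2) there are at most $C\lambda$ rounds, so there are enough blocks. The events of Lemma 6.2 hold in all rounds, and for all $k$, with probability at least $1-C/\lambda$.

In the last round (3.1) fails, so $u\le2\operatorname{osc}\sigma_k+104\eta$. Since $\sigma\ge0$, we have $\bar\sigma_k\ge\max(\sigma,\operatorname{osc}\sigma_k)$. Thus $\sigma+u\le C\lambda^4(\bar\sigma_k+\delta)$, and (6.2) yields

$$\delta^{-1/r}=q\ge c\lambda^{-10}\,nE\{\delta/(\bar\sigma_k+\delta)\}^2 .$$

If $\delta\ge\delta_k$, monotonicity and (1.2) show that the right side is at least $c\lambda^{-10}\delta_k^{-1/r}$. In every case, therefore,

$$\hat\eta_k\le C\lambda^{10r+4}\delta_k,\qquad\hat N\ge c\lambda^{-10(2r+1)}N_k. \tag{6.11}$$

The theorem follows from (6.10) and (6.11). □

### Proof of Theorem 4.2

Write $\sigma(x,z)=a(x)+a'(z)$ with $\min a=0$, so that $a'\ge0$. On an interval of length $\delta_k^{1/r}$ containing a maximizer of $a$, the function $a$ is within $L\delta_k$ of a polynomial of degree at most $d$. Hence $a\ge\frac12\max a-2L\delta_k$ on a subinterval $J$ of length $\delta_k^{1/r}/(4d^2+1)$. For $x\in J$ this gives $\sigma+\delta_k\ge c(\bar\sigma_k+\delta_k)$.

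Compare $m_{k,1}=0$ with a smooth bump in $\mathcal H(r,L)$ that is supported in $J$, has integral zero and has height $c\delta_k$. For one observation, the squared Hellinger distance is at most

$$C\,E\big[I(X^k\in J)\min(1,\delta_k^2/\sigma^2)\big]\le C\delta_k^{1/r}E\{\delta_k/(\bar\sigma_k+\delta_k)\}^2=C/n .$$

The Hellinger affinity of the two samples is therefore bounded away from zero, and Le Cam's two-point bound proves the theorem. □

### Proof of Theorem 4.3

Condition on the rounds, and work on the event in the proof of Theorem 4.1. Part (iii) follows from (6.10) and (6.11). For a shift covariate, (6.10) shows that the oscillation condition in $\hat{\mathcal S}_l^+$ holds, so only $T$ needs to be studied.

Write $Y=m_k(X^k)+Y^0$, where $(Y^0,Z)$ is independent of $X^k$, and define

$$\Psi(t)=E\big[\hat S^{-1}\arctan\{(Y^0+t-h_1)/\hat S\}\big].$$

Given $X_i^k=x$, the difference $R_i-R_i'$ has mean $\phi(x)=\Psi(m_k(x))-E\Psi(m_k(X^k))$. Its conditional second moment is at most $C\hat N/\nu$ by Lemma 6.2(a). Each bin has probability of order $1/q'$. The variance formula for U-statistics gives

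$$ET=\nu(\nu-1)\sum_J\big[E\phi(X^k)I(X^k\in J)\big]^2,\qquad\operatorname{Var}T\le C\frac{\hat N^2}{q'}+C\frac{\hat N}{q'}ET. \tag{6.12}$$

If $m_k=0$, then $\phi=0$ and Chebyshev's inequality proves (i).

For (ii), by (6.11) it suffices to treat $\|m_k\|_{L_2}\ge\lambda\hat N^{-2r/(4r+1)}$. We may assume $\|m_k\|_\infty\le26\eta$, since otherwise $k\in\hat{\mathcal S}_l$. We claim that

$$\Psi'(t)\asymp\hat N/\nu\qquad\text{for }|t|\le26\eta. \tag{6.13}$$

The upper bound follows from $\Psi'\le\|1/\hat S\|^2$. For the lower bound, suppose that $\Delta\le\hat S$ and $0\le\varepsilon\le1$. Then

$$|Y^0+t-h_1|\le52\eta+\sigma+\Delta\le56\hat S .$$

Therefore $\Psi'(t)\ge cE\hat S^{-2}I(\Delta\le\hat S)$. By (6.7) and Lemma 6.2(a),

$$E\hat S^{-2}I(\Delta>\hat S)\le Cu^{-2}\|e\|^2\le C\lambda^{-2}\|1/\hat S\|^2 ,$$

which proves (6.13). By (6.13) and (A1), the $L_2$ norm of $\phi$ under the law of $X^k$ is at least $c(\hat N/\nu)\|m_k\|_{L_2}$.

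Group the bins into $q_1=\lceil\hat N^{2/(4r+1)}\rceil$ cells, and approximate $m_k$ on each cell by a Taylor polynomial. By Markov's inequality and the equivalence of norms on polynomials, the root mean square of the oscillations of $m_k$ over the bins is at most

$$C\lambda^{-1}\|m_k\|_{L_2}+Cq_1^{-r}\le C\lambda^{-1}\|m_k\|_{L_2}.$$

By (6.13), averaging $\phi$ within bins thus retains at least half of its norm. Hence

$$ET\ge c\hat N^2\|m_k\|_{L_2}^2/q'\ge c\lambda^{3/2}\hat N/\sqrt{q'} .$$

Now (6.12) and Chebyshev's inequality prove (ii). □

### Proof of Theorem 4.4

In this proof write $N=N_1$ and $\delta=\delta_1$, and set

$$q=\lceil48N\delta^2\rceil,\quad q'=\lceil N^{2/(4r+1)}\rceil,\quad a=\delta/\lambda,\quad b=\lambda^{-2}N^{-2r/(4r+1)} .$$

By (1.2),

$$q\asymp\delta^{-1/r},\qquad nP(\sigma\le\delta)\le q/12,\qquad nE\sigma^{-2}I(\sigma>\delta)\le4N. \tag{6.14}$$

*The priors.* Take a smooth $\varphi\ge0$ that vanishes outside $(-1,1)$ and satisfies $\sum_{j\in\mathbb Z}\varphi(\cdot-j)=1$. Let $\varphi_j(x)=\varphi(qx-j)$. With independent standard normal coefficients, define

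$$G(\mathbf x)=a\sum_{j=0}^q\{\zeta_j\varphi_j(x^3)+\zeta_j'\varphi_j(x^4)\},\qquad W(x)=\frac1{\sqrt{q'}}\sum_{j=1}^{q'}(\omega_j\cos2\pi jx+\omega_j'\sin2\pi jx).$$

Under prior $k\in\{1,2\}$, let $Q_1=G+bW(x^k)$, with the mean of $G$ assigned to the intercept.

The largest normal coefficient of $G$ is $O_p(\sqrt\lambda)$. So is $\|W\|_\infty$, by Bernstein's inequality for trigonometric polynomials and a grid of $Cq'$ points. The Hölder norms of all components are then $O_p\{(aq^r+bq'^r)\sqrt\lambda\}=o_p(1)$. Also $\|W\|_{L_2}\to1$ in probability. Thus, with probability tending to one, prior 2 satisfies the null hypothesis and prior 1 the alternative. It remains to show that the two mixture laws have total variation distance $o(1)$.

*Reduction to a trace.* Given the covariates, both mixtures are Gaussian with the same mean. Their covariance matrices are $\Sigma+b^2K^{(k)}$, where

$$\Sigma=\operatorname{diag}(v_1,\dots,v_n)+\operatorname{Cov}\{G(\mathbf X_i)\}_{i\le n},\qquad v_i=\sigma(\mathbf X_i)^2\operatorname{Var}\varepsilon+b^2 .$$

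The matrix $K^{(k)}$ has zero diagonal and off-diagonal entries $q'^{-1}\sum_{j\le q'}\cos2\pi j(X_i^k-X_{i'}^k)$. These entries are independent of $\Sigma$, have mean zero and variance $1/(2q')$, and are uncorrelated for distinct pairs $\{i,i'\}$. With $\Omega=\Sigma^{-1}$, it follows that

$$E\big(\|\Omega^{1/2}K^{(k)}\Omega^{1/2}\|_F^2\mid\Sigma\big)=\frac1{2q'}\sum_{i\ne i'}(\Omega_{ii}\Omega_{i'i'}+\Omega_{ii'}^2)\le\frac{(\operatorname{tr}\Omega)^2}{q'} .$$

The distance between the normal laws with covariances $\Sigma$ and $\Sigma+b^2K^{(k)}$ is at most $2b^2\|\Omega^{1/2}K^{(k)}\Omega^{1/2}\|_F$. This follows from Pinsker's inequality when the bound is below one, and is trivial otherwise. The distance between the two mixtures is therefore at most

$$Cb^2E\operatorname{tr}\Omega/\sqrt{q'}. \tag{6.15}$$

*A variational bound.* Let $\mathbf f_i$ be the vector of the $2(q+1)$ functions $\varphi_j(x^3),\varphi_j(x^4)$ evaluated at $\mathbf X_i$. The conditional variance of the last response given the others, under covariance $\Sigma$, is

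$$1/\Omega_{nn}=v_n+\mathbf f_n^\top\Lambda^{-1}\mathbf f_n,\qquad\Lambda=a^{-2}I+\sum_{i<n}\mathbf f_i\mathbf f_i^\top/v_i .$$

By the Cauchy–Schwarz inequality, $\Omega_{nn}\le\gamma^\top\Lambda\gamma$ whenever $\gamma^\top\mathbf f_n=1$. We construct such a $\gamma$ that is orthogonal to $\mathbf f_i$ for all observations with small noise.

*The random graph.* Call $i<n$ quiet if $\sigma(\mathbf X_i)\le\delta$. Form a graph on the $2(q+1)$ functions, in which each quiet observation joins the at most four functions that are nonzero at it. Let $\mathcal C$ be the set of vertices connected to the at most two functions of $x^3$ that are nonzero at $X_n^3$.

Each vertex of $\mathcal C$ is reached from one of these roots by a path using distinct observations. A given observation is quiet and touches a given vertex with probability at most $2P(\sigma\le\delta)/q$, and it then leads to at most three other vertices. By (6.14), the expected number of such paths of length $t$ from a root is at most $\{6nP(\sigma\le\delta)/q\}^t\le2^{-t}$. So $E|\mathcal C|\le4$.

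Let $\gamma$ equal $1$ on the functions of $x^3$ in $\mathcal C$, $-1$ on the functions of $x^4$ in $\mathcal C$, and $0$ elsewhere. It has three properties.

- For quiet $i$, the functions that are nonzero at $\mathbf X_i$ are either all in $\mathcal C$ or all outside it. Since the $\varphi_j$ sum to one, $\gamma^\top\mathbf f_i=0$.
- For any other $i<n$, deleting observation $i$ does not change $\mathcal C$. Given $\mathcal C$ and $\sigma(\mathbf X_i)$, the value $\gamma^\top\mathbf f_i\in[-1,1]$ is nonzero with probability at most $2|\mathcal C|/q$.
- We have $\gamma^\top\mathbf f_n=1$ unless $X_n^4$ lies in the support of a function of $x^4$ in $\mathcal C$. This exception has probability at most $8/q$.

The first two properties and (6.14) give

$$E\gamma^\top\Lambda\gamma\le C(a^{-2}+N/q)\le C\lambda^2\delta^{-2}.$$

On the exceptional event we use $\Omega_{nn}\le b^{-2}$. Since $N\ge cn$, its contribution is at most

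$$8/(qb^2)\le C\lambda^4N^{-1/(4r+1)}\delta^{-2}\le\delta^{-2}.$$

The construction is independent of $\sigma(\mathbf X_n)$, and also $\Omega_{nn}\le1/v_n$. Therefore

$$E\operatorname{tr}\Omega=nE\Omega_{nn}\le C\lambda^2nE\min(\sigma^{-2},\delta^{-2})\le C\lambda^2N .$$

The bound (6.15) is thus at most $C\lambda^{-2}$, which completes the proof. □

### Proof of Proposition 5.1

Subtracting the known terms leaves $Y_i^*=m_k(X_i^k)+\sigma(\mathbf X_i)\varepsilon_i$. Reject if $|Y_i^*|>\lambda\sigma(\mathbf X_i)$ for some $i$. With probability tending to one, $\max_i|\varepsilon_i|\le\lambda$. On this event the test accepts if $m_k=0$, and rejects if $|m_k(X_i^k)|>2\lambda\sigma(\mathbf X_i)$ for some $i$.

Taylor approximation gives $\|m_k\|_\infty\le C(h^{-1/2}\|m_k\|_{L_2}+h^r)$ for $0<h\le1$. Hence $\|m_k\|_\infty\le C\|m_k\|_{L_2}^{2r/(2r+1)}$. By (5.1), each observation satisfies $|m_k|>2\lambda\sigma$ with probability at least

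$$c\lambda^{-2}\int|m_k|^\alpha\ge c\lambda^{-2}\|m_k\|_{L_2}^2\|m_k\|_\infty^{\alpha-2}\ge c\lambda^{-2}\|m_k\|_{L_2}^{2(1+\alpha r)/(2r+1)} .$$

Under the alternative, with $C$ large enough, this exceeds $\lambda/n$. □

### Proof of Proposition 5.2

If $q\le n^{1/3}$, take $m_1(x)=cq^{-2}\sin(2\pi Mqx)$, with $M$ a fixed integer larger than the spline order. By alternation, every spline is at sup-distance at least $cq^{-2}\ge cn^{-2/3}$ from $m_1$.

If $q>n^{1/3}$, take the median function to be zero. The signs $\epsilon_i$ of the $Y_i$ are fair and independent of the covariates, and $P(|Y|\le t)\asymp\sqrt t$ for $t\le1$. The objective $\Lambda(g)=\sum_i\{|Y_i-g(\mathbf X_i)|-|Y_i|\}$ satisfies

$$0\le\Lambda(g)+\sum_i\epsilon_ig(\mathbf X_i)\le2\|g\|_\infty\,\#\{i:|Y_i|\le\|g\|_\infty\}. \tag{6.16}$$

Choose at least $cq$ interior B-splines $B_j$ with disjoint supports, and let $\Xi=\sum_j|\sum_i\epsilon_iB_j(X_i^1)|$. Each inner sum has second moment of order $n/q$ and fourth moment at most $C(n/q)^2$. So $E\Xi\ge c\sqrt{nq}$ and $E\Xi^2\le Cnq$.

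Put $a=c_1q/n$. By the Paley–Zygmund, Markov and Chebyshev inequalities, the following hold together with probability at least $c$, with constants that do not depend on $c_1$:

- $\Xi\ge c\sqrt{nq}$ and $\#\{i:|Y_i|\le a\}\le Cn\sqrt a$.
- The projection of $(\epsilon_i)$ on the fitted linear space has squared length at most $Cq$.
- Every sample median of the $Y_i$ is at most $C/n$ in absolute value.

Apply the upper bound in (6.16) to $g=a\sum_j\pm B_j$, using the signs of the inner sums. For small $c_1$ this gives $\min\Lambda\le-ca\sqrt{nq}$.

Let $\check h=\sum_k\check m_k$. The fitted intercept is a median of the $Y_i-\check h(\mathbf X_i)$, so its absolute value is at most $\|\check h\|_\infty+C/n$. The lower bound in (6.16) then gives $\min\Lambda\ge-C\sqrt{nq}\,(\|\check h\|_\infty+1/n)$. Hence $\|\check h\|_\infty\ge cq/n\ge cn^{-2/3}$. □

## References

D. Baby, A. Das, D. Nagaraj, and P. Netrapalli. Near optimal heteroscedastic regression with symbiotic learning. *Conference on Learning Theory*, 2023. arXiv:2306.14288.

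C. Butucea and N. Stepanova. Adaptive variable selection in nonparametric sparse additive models. *Electronic Journal of Statistics*, 11, 2017.

S. Compton and T. Schramm. Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402, 2026.

L. Dümbgen and R. B. Johns. Confidence bands for isotonic median curves using sign tests. *Journal of Computational and Graphical Statistics*, 13, 2004.

S. Efromovich. Nonparametric regression with the scale depending on auxiliary variable. *Annals of Statistics*, 41, 2013.

E. Hazan, A. Agarwal, and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 69, 2007.

J. He, D. Zhou, T. Zhang, and Q. Gu. Nearly optimal algorithms for linear contextual bandits with adversarial corruptions. *Advances in Neural Information Processing Systems*, 35, 2022.

J. L. Horowitz and S. Lee. Nonparametric estimation of an additive quantile regression model. *Journal of the American Statistical Association*, 100, 2005.

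Yu. I. Ingster and I. A. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

K. Kato. Group Lasso for high dimensional sparse quantile regression models. arXiv:1103.1458, 2011.

K. Knight. Limiting distributions for $L_1$ regression estimators under general conditions. *Annals of Statistics*, 26, 1998.

R. Koenker and Q. Zhao. L-estimation for linear heteroscedastic models. *Journal of Nonparametric Statistics*, 3, 1994.

Y. K. Lee, E. Mammen, and B. U. Park. Backfitting and smooth backfitting for additive quantile models. *Annals of Statistics*, 38, 2010.

S. Lv, H. Lin, H. Lian, and J. Huang. Oracle inequalities for sparse additive quantile regression in reproducing kernel Hilbert space. *Annals of Statistics*, 46, 2018.

H. Noh and E. R. Lee. Component selection in additive quantile regression models. ISBA Discussion Paper 2012/21, Université catholique de Louvain, 2012.

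C. J. Stone. Optimal global rates of convergence for nonparametric regression. *Annals of Statistics*, 10, 1982.
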